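# Accelerated Stochastic Gradient Descent for Constrained Optimization with Sampled Constraints and Constant Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex optimization in $\mathbb R^d$ when each iteration reveals one random component of the objective or one random constraint. Known guarantees for methods that store only a few vectors charge an error of order $1/k$ for sampling the constraints. We give a momentum method that stores four vectors, uses every sample once, and reduces this error to order $d\log^2k/k^2$. Up to the logarithm, no algorithm has a better worst-case rate, even with unlimited memory and adaptive sampling. The constraints may be arbitrary Lipschitz convex functions. We also bound the work needed to satisfy all but a given fraction of the constraints, independently of their number. The analysis shows that a scalar correction of the momentum update ties the accumulated sampling noise to the entropy of the iterates, which grows only logarithmically.

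## I. Introduction

When an optimization problem has millions of constraints, it is natural to sample them as stochastic gradient descent (SGD) samples data. Dimitrieski, Cao and Ebenbauer [1] proposed such a method based on a relaxed barrier. Its memory does not grow with the number $m$ of constraints, and in their experiments its execution time did not grow either. They proved almost sure convergence to an approximate minimizer. Explicit rates, acceleration by momentum and post-processing for feasibility were left open.

Rates are known for related methods. Random projection and feasibility methods [2]–[4] and stochastic penalty and primal-dual methods [5], [6] reach order $1/k$ at best for strongly convex objectives. The leading constant contains a regularity constant or a multiplier norm, which typically grows with $m$, and this term remains when the objective is known exactly. The geometric convergence in [7] holds up to a tolerance, with a step size proportional to that tolerance. Other approaches spend additional resources: repeated passes over all constraints [8], a weight for each constraint [9], or a stored set of constraints [10]–[12]. For least squares, single-pass acceleration with a few vectors was achieved in [13], by an analysis that relies on the quadratic structure.

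The main contribution of this paper is an accelerated method that needs none of these resources. If $\lambda$ is twice an exact penalty weight, its error after $k$ samples is, apart from a transient term, of order
$$\frac{\sigma^2}{\mu k}+\frac{d\,\lambda^2\log^2k}{\mu k^2}.$$
The first term is that of unconstrained SGD, so the constraints affect only lower-order terms. We prove that the second term is optimal up to $\log^2k$. Without any bound on the multipliers, we obtain an $\varepsilon$-optimal point that violates at most a fraction $\beta$ of the constraints. The constraints then cost $\tilde O(\sqrt{d/\varepsilon}/\beta)$ samples, whatever $m$ is. To the best of our knowledge, these are the first such rates for a single-pass method with $O(d)$ memory.

Several ingredients come from elsewhere. The underlying dynamics is Polyak's heavy ball [14]. Matching friction to gradient noise is an idea from stochastic gradient Hamiltonian Monte Carlo [15]. Piecewise deterministic samplers [16], [17] show that subsampling can preserve a Gibbs distribution exactly, and a Gaussian-preserving update along each incoming vector is used for vector balancing in [18]. Exponentially distributed step lengths are used in [19] to handle nonsmooth functions. What we add is a noise-matched update that stays within a small relative error of the ordinary subgradient step, and an entropy estimate that turns it into a convergence rate without any mixing argument.

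Section II states the algorithm and proves the main theorem. Section III gives the lower bound and two applications, and Section IV concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $[z]_+=\max(z,0)$, and $\overline{1:m}=\{1,\dots,m\}$. The standard normal density is $\varphi$. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithms of the displayed quantities.

## II. Problem Statement and Main Results

Consider the problem
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^nf_i(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j\in\overline{1:m}.\tag{1}$$

**Assumption 1.** Each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex.

**Assumption 2.** Each $g_j$ is convex and $1$-Lipschitz, and the feasible set $\mathbb X$ is non-empty.

**Assumption 3.** Indices of objective components and of constraints are drawn uniformly and independently.

After scaling the constraints, these assumptions cover the setting of [1]. Let $x_C^*$ be the minimizer of (1) and $f^*=f(x_C^*)$. Let $\sigma^2$ bound $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2$ on the compact set $\{f\le f^*\}$.

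Our method needs no smoothing, so we replace the barrier by a penalty with weight $\lambda>0$:
$$P(x):=\frac\lambda m\sum_{j=1}^m[g_j(x)]_+,\qquad \Phi:=f+P.$$
Let $u$ be the minimizer of $\Phi$, let $\Phi^*(\lambda)\le f^*$ be the minimum, and put $G:=\Phi-\Phi^*(\lambda)$. We fix Borel subgradient selections $s_j(x)\in\partial[g_j]_+(x)$, so that $\|s_j(x)\|\le1$.

The algorithm has a parameter $\theta\in(0,1/4]$ and runs in stages. With $A:=200$ and $\gamma:=\sqrt\mu$, a stage of length $K$ uses
$$\alpha:=\frac AK,\qquad h:=\frac\alpha\gamma,\qquad \eta:=\frac{\theta}{\sqrt{32\log K}},\qquad \Theta:=\Big(\frac{2h\lambda}{\eta}\Big)^2.\tag{2}$$
It also uses the following scalar function.

**Definition 1.** Let $\chi$ be the odd function with $\chi'(z)=\min\{1,[2-|z|]_+\}$, and let $c(w):=\frac\theta4\chi(4\eta w/\theta)$. Define the probability densities
$$p_0(w):=e^{\eta w-c(w)-\zeta}\varphi(w),\qquad p_1(w):=(1-c(w))\varphi(w),$$
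where $\zeta$ is a normalizing constant. With $F_0,F_1$ their distribution functions, the *correction map* is $T:=F_1^{-1}\circ F_0$.

Both distribution functions have closed forms in terms of the error function. We work in real arithmetic and count an evaluation of $T$ as one operation.

**One stage, started at $y$.** Draw an index $i$ and set $b:=\nabla f_i(y)$. Draw $X_0\sim\mathcal N(y,h^2\Theta I)$ and $V_0^+\sim\mathcal N(0,\Theta I)$. For $k\in\overline{1:K}$, perform the following two steps, with all draws independent.

1. *Flight.* Draw $\tau_k$ from the exponential distribution with mean $h$, and set
$$X_k=X_{k-1}+\tau_kV_{k-1}^+-\tfrac12\tau_k^2b,\qquad V_k=V_{k-1}^+-\tau_kb.\tag{3}$$

2. *Kick.* Toss a fair coin. On heads, draw $i_k$ and set
$$V_k^+=(1-2\alpha)V_k-2h\big(\nabla f_{i_k}(X_k)-b\big).\tag{4}$$
On tails, draw $j_k$ and let $s=s_{j_k}(X_k)$. With probability $1-\|s\|$, set $V_k^+=V_k$. Otherwise let $a_k=s/\|s\|$ and $w_k=a_k^\top V_k/\sqrt\Theta$, and set
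$$V_k^+=V_k-\sqrt\Theta\,\big(w_k-T(w_k)\big)a_k.\tag{5}$$

The stage returns $y^+=\frac1K\sum_{k=1}^KX_k$.

The full algorithm starts at $y_0$ and runs stages of lengths $K_s=2^sK_0$, $s\ge0$, where $K_0:=\lceil144A^2L/\mu\rceil$. Each stage starts at the output of the previous one. We denote by $\hat x_k$ the output of the last stage completed within a total of $k$ iterations. Besides the current sample, the algorithm stores only $X$, $V$, $b$ and a running average. An iteration costs one sample and $O(d)$ operations.

**Theorem 1.** *Let Assumptions 1–3 hold and put $\Gamma:=\Phi^*(\lambda)-\Phi^*((1-2\theta)\lambda)$. For all $k\ge K_0$,*
$$\mathbb E\,G(\hat x_k)\le10\,\Gamma+CR_k,\qquad R_k:=\Big(\frac{L}{\mu k}\Big)^3G(y_0)+\frac{\sigma^2}{\mu k}+\frac{d\lambda^2\log^2k}{\theta^2\mu k^2}.\tag{6}$$
*Suppose in addition that $\theta=1/4$ and*
$$\Phi^*(\lambda/2)=f^*.\tag{7}$$
*Then $\hat x_k\to x_C^*$ almost surely, and*
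$$\mathbb E\Big[\mu\|\hat x_k-x_C^*\|^2+|f(\hat x_k)-f^*|+P(\hat x_k)\Big]\le CR_k.\tag{8}$$

Condition (7) says that the penalty with weight $\lambda/2$ is exact. It holds in each of the following cases.

- Problem (1) has a Lagrange multiplier $\nu$, and $\lambda\ge2m\max_j\nu_j$. For affine constraints a multiplier always exists.
- The usual regularity condition $\operatorname{dist}^2(x,\mathbb X)\le\frac\kappa m\sum_j[g_j(x)]_+^2$ holds for all $x$, and $\lambda\ge2\kappa\|\nabla f(x_C^*)\|$. Indeed, $[g_j]_+\le\operatorname{dist}(\cdot,\mathbb X)$ then gives $\operatorname{dist}(\cdot,\mathbb X)\le\frac\kappa m\sum_j[g_j]_+$, while $f\ge f^*-\|\nabla f(x_C^*)\|\operatorname{dist}(\cdot,\mathbb X)$.

The number $m$ does not enter the proof of Theorem 1. The same proof applies to any distribution of constraints for which $g_j(x)$ and $s_j(x)$ are jointly measurable.

The proof uses two lemmas. The first says that (5) is close to an ordinary subgradient step, which corresponds to $T(w)=w-\eta$. Define
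$$e(w):=\tfrac12\big(T(w)^2-w^2\big)+\eta w.$$

**Lemma 1.** *The map $T$ is a $\mathcal C^1$ increasing bijection of $\mathbb R$ with $0<\inf T'\le\sup T'<\infty$. Moreover, $\zeta\le1/K$, and for all $w$,*
$$(1-\theta)\eta\le w-T(w)\le(1+\theta)\eta,\tag{9}$$
$$e(w)=\log\big(1-c(T(w))\big)+\log T'(w)+c(w)+\zeta.\tag{10}$$

Write $Z_k=(X_k,V_k)$ and $Z_k^+=(X_k,V_k^+)$, and let $I_k$ indicate that (5) is executed in iteration $k$. For the analysis only, we extend a stage by one further iteration. Put
$$Q(x,v):=\tfrac\mu2\|x-u\|^2+\tfrac12\|v\|^2.$$

**Lemma 2.** *For a stage with $K\ge K_0$ and every $t\in\overline{1:K}$,*
$$\Theta\sum_{k=1}^t\mathbb E[I_k\,e(w_k)]\le\Theta d(\log K+2A+2)+\frac1A\,\mathbb E\,Q(Z_{t+1}).\tag{11}$$

This lemma is the source of the acceleration. The left side of (11) is the energy added by sampling the constraints. For the ordinary step, $e\equiv\eta^2/2$, so this energy can be of order $K\Theta\eta^2\asymp\lambda^2/(\mu K)$. That is the familiar $1/k$ term. With the correction map, it is essentially at most $\Theta d\log K\asymp d\lambda^2\log^2K/(\theta^2\mu K^2)$. The lemmas are proved in Appendices 1 and 2.

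*Proof of Theorem 1.* We first analyze one stage of length $K\ge K_0$ with a fixed starting point $y$. All moments of the iterates are finite, because the updates grow at most linearly in the state and $\tau_k$ has all moments. We use the Lyapunov function
$$W(x,v):=G(x)+\tfrac12\|v+\gamma(x-u)\|^2.$$

**Step 1: one iteration.** The flight (3) follows the flow $\Psi_t$ of $\dot x=v$, $\dot v=-b$ for a time $\tau_k$. Along this flow, $W$ is locally Lipschitz in $t$. For almost every $t$, its derivative is
$$\dot W=\big(\nabla f(x)+p(x)\big)^\top v+\big(v+\gamma(x-u)\big)^\top(\gamma v-b),\qquad p:=\frac\lambda m\sum_js_j.$$
Here we used that, wherever a convex function is differentiable along a smooth curve, every subgradient gives its derivative along the curve. Since $\tau_k$ is exponential,
$$\mathbb EW(\Psi_{\tau_k}z)-W(z)=\int_0^\infty e^{-t/h}\,\dot W(\Psi_tz)\,dt=h\,\mathbb E\dot W(\Psi_{\tau_k}z).$$
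Thus the flight changes $\mathbb EW$ by $h\,\mathbb E\dot W(Z_k)$.

Let $r_k:=\nabla f_{i_k}(X_k)-b$. The kick (4) occurs with probability $1/2$, and it contributes
$$-h\,\mathbb E\Big[\big(V_k+\gamma(X_k-u)\big)^\top\big(\gamma V_k+\nabla f(X_k)-b\big)\Big]+h^2\,\mathbb E\|\gamma V_k+r_k\|^2.$$
By (2) and (9), $\sqrt\Theta(w_k-T(w_k))=2h\lambda\omega_k$ with $\omega_k\in[1-\theta,1+\theta]$. Given $Z_k$ and $j_k$, the kick (5) occurs with probability $\|s_{j_k}(X_k)\|/2$. It therefore contributes
$$\tfrac\Theta2\,\mathbb E\big[I_k(T(w_k)^2-w_k^2)\big]-\alpha\lambda\,\mathbb E\big[\omega_k\,s_{j_k}(X_k)^\top(X_k-u)\big],$$
where we set $\omega_k=1$ if the subgradient vanishes. The same probability and $\sqrt\Theta\,\eta=2h\lambda$ give
$$h\,\mathbb E[p(X_k)^\top V_k]=\Theta\,\mathbb E[I_k\eta w_k].$$
Adding the three contributions yields
$$\mathbb EW(Z_k^+)-\mathbb EW(Z_{k-1}^+)=-\alpha D_k+h^2\mathbb E\|\gamma V_k+r_k\|^2+\Theta\,\mathbb E[I_ke(w_k)],\tag{12}$$
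where
$$D_k:=\mathbb E\big[(\nabla f(X_k)+\lambda\omega_ks_{j_k}(X_k))^\top(X_k-u)\big].$$

By convexity and $[g_j]_+\ge0$,
$$D_k\ge\mathbb E\big[G(X_k)-\theta P(X_k)-\theta P(u)\big].$$
The definition of $\Gamma$ gives $2\theta P(x)\le G(x)+\Gamma$ for all $x$. Applying this at $X_k$ and at $u$, we obtain
$$D_k\ge\tfrac12\,\mathbb EG(X_k)-\Gamma.\tag{13}$$

**Step 2: one stage.** Let
$$M:=\max_{0\le t\le K}\mathbb EW(Z_t^+),\qquad \bar Q:=\max_{1\le t\le K+1}\mathbb EQ(Z_t).$$
The condition $K\ge K_0$ implies
$$16h^2LK\le\tfrac19,\qquad 16h^2L\le\tfrac\alpha4,\qquad 4\alpha^2K+\tfrac1A\le\tfrac1{18}.\tag{14}$$
Appendix 3 establishes the elementary estimates
$$h^2\mathbb E\|\gamma V_k+r_k\|^2\le4\alpha^2\bar Q+16h^2\big(L\,\mathbb EG(X_k)+LG(y)+\sigma^2\big),\tag{15}$$
$$\tfrac1{18}\bar Q\le\tfrac12M+\Theta+\tfrac19G(y)+h^2K\sigma^2,\tag{16}$$
$$\mathbb EW(Z_0^+)\le2G(y)+2\Theta d.\tag{17}$$
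Sum (12) over $k\le t$ and insert (11) and (13)–(17). For $0\le t\le K$, this gives
$$\mathbb EW(Z_t^+)+\frac\alpha4\sum_{k=1}^t\mathbb EG(X_k)\le\frac M2+B,$$
where
$$B:=3G(y)+A\Gamma+17h^2K\sigma^2+\Theta d(\log K+2A+5).$$
Maximizing over $t$ shows $M\le2B$. Taking $t=K$ and using the convexity of $G$, we then get $\mathbb EG(y^+)\le8B/A$. By (2),
$$\mathbb EG(y^+)\le\frac{G(y)}8+8\Gamma+C\Big(\frac{\sigma^2}{\mu K}+\frac{d\lambda^2\log^2K}{\theta^2\mu K^2}\Big).\tag{18}$$

**Step 3: all stages.** Let $s$ be the last stage completed within $k$ iterations, so that $K_s\le k<4K_s$. Unroll (18). The last term of stage $s-i$ is at most $4^i$ times that of stage $s$, and it is damped by $8^{-i}$. Also $8^{-(s+1)}\le(2K_0/k)^3$ and $8\sum_i8^{-i}\le10$. This proves (6).

Under (7) with $\theta=1/4$, we have $\Gamma=0$, $u=x_C^*$ and $f+P/2\ge f^*$. Hence $P\le2G$ and $|f-f^*|\le G$. Strong convexity gives $\mu\|x-x_C^*\|^2\le2G(x)$, and (8) follows. Finally, the expected values of $G$ at the stage outputs are summable, which gives almost sure convergence. ∎

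## III. Optimality and Applications

The term $\sigma^2/(\mu k)$ is unavoidable already without constraints when $n$ is unrestricted [20]. The next result treats the cost of the constraints. It applies to algorithms with unlimited memory that choose which constraints to read and see each of them in full.

**Theorem 2.** *Fix $d,k\ge1$ and $\lambda,\mu>0$. For every randomized algorithm that reads at most $k$ constraints, there is an instance of (1) with $f=\frac\mu2\|\cdot\|^2$ and affine constraints, satisfying Assumption 2 and (7), on which its output $\hat x$ obeys*
$$\mathbb E\,\mu\|\hat x-x_C^*\|^2\ge\frac{\lambda^2\min\{d,2k\}}{32\,\mu k^2}.$$

*Proof.* Let $m=2k$, $q=\min\{d,m\}$ and $\rho=\lambda/(2m\mu)$. Take the constraints $\rho-\varsigma_jx_j\le0$ for $j\in\overline{1:q}$, with independent uniform signs $\varsigma_j$. Add $m-q$ copies of the constraint $-1\le0$, and list all constraints in uniformly random order.

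The minimizer has coordinates $\rho\varsigma_j$ for $j\le q$. The non-zero multipliers equal $\mu\rho=\lambda/(2m)$, so (7) holds.

We may assume that the algorithm reads exactly $k$ distinct entries. Each new entry is uniform among the unread constraints, so on average $q/2$ of the signs remain unread. Given everything that was read, an unread sign is uniform and contributes at least $\rho^2$ to the mean squared error. The error averaged over the instances is therefore at least $\mu q\rho^2/2$, which is the claimed bound. ∎

For $k\ge d$, the last term of $R_k$ is thus optimal up to $\log^2k$ over the problems satisfying (7). For $k<d$, the order $\lambda^2/(\mu k)$ of plain stochastic subgradient descent cannot be improved. These are worst-case statements in which $m$ may depend on $k$.

An exact penalty weight can grow with $m$, since the minimizer may depend on a single constraint. If a small fraction of violated constraints is acceptable, this dependence disappears.

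**Theorem 3.** *Let Assumptions 1–3 hold. Suppose we know a point $\bar x$ with $g_j(\bar x)\le-\varrho<0$ for all $j$, and a bound $\Delta\ge f(\bar x)-\min f$. Let $0<\varepsilon\le\Delta$ and $0<\beta<1$. With $O(d)$ memory and*
$$\tilde O\bigg(\frac L\mu\Big(\frac\Delta\varepsilon\Big)^{1/3}+\frac{\sigma^2}{\mu\varepsilon}+\frac1\beta\Big(1+\frac\Delta\varrho\sqrt{\frac d{\mu\varepsilon}}\Big)\bigg)$$
*samples, each used once, one can compute a point $\hat x$ with the following property. With probability at least $4/5$, $f(\hat x)\le f^*+\varepsilon$ and $\hat x$ violates at most $\beta m$ constraints.*

The method runs our algorithm with a random weight $\lambda$ and then moves the output toward $\bar x$. Appendix 4 gives the details. For comparison, the scenario approach [12] stores and jointly solves $\tilde O(d/\beta)$ constraints. Under Theorem 3, the dominant term as $\varepsilon\to0$ is that of unconstrained SGD whenever $\sigma>0$, and no term depends on $m$.

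Theorem 1 also accelerates pure feasibility problems.

**Corollary 1.** *Let Assumptions 2 and 3 hold, and let $\operatorname{dist}(y_0,\mathbb X)\le R$ with $R>0$. Given $k\ge K_0$, run the algorithm with $f=\frac12\|\cdot-y_0\|^2$, $\theta=1/4$ and $\lambda=Rk/(\sqrt d\log k)$. Then*
$$\mathbb E\,\frac1m\sum_{j=1}^m[g_j(\hat x_k)]_+\le\frac{CR\sqrt d\,\log k}{k}.$$

*Proof.* For every weight, $\Phi^*$ lies in $[0,R^2/2]$, so $\Gamma\le R^2/2$. Also $\sigma=0$ and $G(y_0)\le\lambda R$, so $R_k\le CR^2$. Hence $\mathbb EP(\hat x_k)\le R^2/2+\mathbb EG(\hat x_k)\le CR^2$. Divide by $\lambda$. ∎

The stochastic subgradient method guarantees only $O(R/\sqrt k)$ here. Two special cases are worth noting.

- *Linear classification.* Suppose the data lie in the unit ball and a unit vector separates them with margin $\delta$. Apply the corollary to the constraints tightened by $\delta$. One pass gives an expected classification error of $O(\sqrt d\log k/(\delta k))$. The perceptron bound [21] gives $O(1/(\delta^2k))$, with the same order of memory and work.
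- *Nonsmooth minimization.* Take $m=1$ and $g_1=F-\min F$, where $F$ is convex and $1$-Lipschitz with a minimizer within distance $R$ of $y_0$. The algorithm then uses only subgradients of $F$, and not the value $\min F$. It reaches expected accuracy $\varepsilon$ with $\tilde O(\sqrt dR/\varepsilon)$ subgradients and $O(d)$ stored numbers. This beats the $O(R^2/\varepsilon^2)$ of the subgradient method for $\varepsilon\ll R/\sqrt d$, which bears on the memory–query question of [22].

## IV. Conclusions and Outlook

Momentum can accelerate optimization with sampled constraints without multipliers, stored constraints or repeated passes. The error caused by sampling the constraints falls from order $1/k$ to order $d\log^2k/k^2$, which is optimal up to the logarithm.

Our results are theoretical. The constants are large and have not been optimized, we report no simulations, and we have not analyzed finite precision. The algorithm needs $\mu$, $L$ and a suitable weight $\lambda$. Adapting these parameters, removing the logarithms, and replacing $d$ by an effective dimension of the constraints remain open.

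## V. Appendices

### Appendix 1: Proof of Lemma 1

Put $\vartheta=\theta/4$ and $w_0=\vartheta/\eta=\sqrt{2\log K}\ge1$. Then $|c|\le3\vartheta/2$ and $0\le c'\le\eta$. The derivative $c'$ is Lipschitz with constant $\eta^2/\vartheta\le\vartheta$. Since $c$ is odd, $p_1$ is a probability density.

Both densities are positive and continuous. Hence $T$ is a $\mathcal C^1$ increasing bijection with $p_1(T(w))T'(w)=p_0(w)$. Taking logarithms gives (10).

For a shift $\delta\in[0,2\eta]$,
$$\frac{d}{dz}\log\frac{p_0(z+\delta)}{p_1(z)}=\eta-\delta+\big(c'(z)-c'(z+\delta)\big)+\frac{c(z)c'(z)}{1-c(z)}.$$
Each of the last two terms is at most $2\vartheta\eta$ in absolute value, so their sum is at most $\theta\eta$ in absolute value.

For $\delta=(1-\theta)\eta$, the ratio of densities is therefore non-decreasing. A monotone likelihood ratio implies stochastic ordering, so $F_0(z+\delta)\le F_1(z)$, that is, $T(z+\delta)\le z$. For $\delta=(1+\theta)\eta$, all inequalities are reversed. This proves (9).

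Next, $\eta w-c(w)\le\eta[w-w_0]_+$ for all $w$. Thus
$$e^\zeta\le1+\int_{w_0}^\infty e^{\eta(w-w_0)}\varphi(w)\,dw\le1+\frac{\varphi(w_0)}{w_0-\eta}\le1+\frac1K.$$

Finally, $c$ is constant near $+\infty$. There, $p_0(w)$ is proportional to $\varphi(w-\eta)$ and $p_1(w)$ to $\varphi(w)$. Let $\mathfrak h(w)=\varphi(w)/\int_w^\infty\varphi$. Dividing $p_1(T)T'=p_0$ by $1-F_1(T)=1-F_0$ gives
$$T'(w)=\mathfrak h(w-\eta)/\mathfrak h(T(w))$$
for large $w$. This tends to $1$, by (9) and $\mathfrak h(w)\sim w$. The same argument applies at $-\infty$. The bounds on $T'$ follow by continuity. ∎

### Appendix 2: Proof of Lemma 2

We condition on $b$ throughout. Inequality (11) is linear in the expectations, so it can be averaged over $b$ at the end.

**Densities.** Let $\xi_k$ collect the coin, the two indices, and a uniform random variable that decides whether (5) is executed. These variables are i.i.d., and $\xi_k$ is independent of $Z_k$.

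For fixed $\xi_k$, the kick leaves $x$ unchanged. For each $x$, it is a $\mathcal C^1$ bijection in $v$. Its Jacobian determinant $J_k$ equals $(1-2\alpha)^d$ for (4), $T'(w_k)$ for (5), and $1$ otherwise. By Lemma 1, $\log J_k$ is bounded.

The flow $\Psi_t$ preserves Lebesgue measure. By induction, $Z_k$ and $Z_k^+$ therefore have bounded densities. They also have finite second moments, so their differential entropies are finite. Let $\rho_k$ and $H_k$ be the density and entropy of $Z_k$ for $k\ge1$, and let $H_0$ be the entropy of $Z_0^+$. By concavity of entropy, $H_1\ge H_0$.

**The flight.** We claim that
$$\mathbb E\log\rho_{k+1}(Z_k^+)\ge-H_{k+1}.\tag{19}$$
Let $\pi$ be a bounded density of $Z_k^+$. We use the version
$$\rho_{k+1}(z)=\int_0^\infty h^{-1}e^{-t/h}\,\pi(\Psi_{-t}z)\,dt,$$
which is bounded and continuous along every orbit of the flow.

Fix $\delta>0$. Conditioned on $\tau_{k+1}>\delta$, the state $Z_{k+1}$ has density $\rho_{k+1}\circ\Psi_{-\delta}$, because the exponential distribution is memoryless. This density also has entropy $H_{k+1}$. Non-negativity of relative entropy gives
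$$\mathbb E[\log\rho_{k+1}(Z_{k+1})\mid\tau_{k+1}>\delta]\le-H_{k+1}.$$
The unconditional expectation equals $-H_{k+1}$. Consequently,
$$-H_{k+1}\le\mathbb E[\log\rho_{k+1}(Z_{k+1})\mid\tau_{k+1}\le\delta]\le\mathbb E\sup_{0\le t\le\delta}\log\rho_{k+1}(\Psi_tZ_k^+).$$
Let $\delta\downarrow0$. Monotone convergence proves (19).

**The kick.** Define $q_\xi(x,v):=1-c(a^\top v/\sqrt\Theta)$ if the draw $\xi$ triggers (5) at $x$ with direction $a$, and $q_\xi(x,v):=1$ otherwise. The event and the direction depend on $(\xi,x)$, but not on $v$. Hence
$$\log q_{\xi_k}(Z_k^+)=I_k\log\big(1-c(T(w_k))\big).$$

Let $\pi_\xi$ be the density of $Z_k^+$ given $\xi_k=\xi$. By a change of variables in $v$, we have $\pi_{\xi_k}(Z_k^+)=\rho_k(Z_k)/J_k$. Put $c_k:=\mathbb E[I_kc(w_k)]$. The inequality $\log z\le z-1$ gives
$$\mathbb E\log\frac{q_{\xi_k}(Z_k^+)\,\rho_{k+1}(Z_k^+)}{\pi_{\xi_k}(Z_k^+)}\le\mathbb E_\xi\!\int q_\xi\,\rho_{k+1}-1=-c_{k+1}.$$
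The last equality holds because $\xi_{k+1}$ has the same law as $\xi_k$ and is independent of $Z_{k+1}$. Combining this with (19), we get
$$\mathbb E\Big[I_k\Big(\log\big(1-c(T(w_k))\big)+\log T'(w_k)\Big)\Big]+\frac d2\log(1-2\alpha)\le H_{k+1}-H_k-c_{k+1}.$$
Now use (10), $\zeta\le1/K$ and $-\log(1-2\alpha)\le4\alpha$ to obtain
$$\mathbb E[I_ke(w_k)]\le H_{k+1}-H_k+c_k-c_{k+1}+2d\alpha+\frac1K.$$
This telescopes. Since $|c_k|\le3\theta/8$ and $\alpha K=A$,
$$\sum_{k=1}^t\mathbb E[I_ke(w_k)]\le H_{t+1}-H_0+2dA+2.\tag{20}$$

**The entropy budget.** We have $H_0=d\log(2\pi e\,h\Theta)$, where $\pi$ and $e$ now denote the usual constants. Entropy is subadditive, and a Gaussian maximizes it for a given second moment. Therefore
$$H_{t+1}\le d\log\Big(\frac{2\pi e}{d}\sqrt{\mathbb E\|X_{t+1}-u\|^2\;\mathbb E\|V_{t+1}\|^2}\Big)\le d\log\frac{2\pi e\,\mathbb EQ(Z_{t+1})}{d\gamma}.$$
Using $\gamma h=A/K$ and $\log z\le z$, we conclude that
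$$H_{t+1}-H_0\le d\log K+\frac{\mathbb EQ(Z_{t+1})}{A\Theta}.$$
Inserting this in (20) proves (11). ∎

### Appendix 3: Proof of (15)–(17)

Optimality of $u$ gives $-\nabla f(u)\in\partial P(u)$. Hence $\|\nabla f(u)\|\le\lambda$ and
$$f(x)-f(u)-\nabla f(u)^\top(x-u)\le G(x).$$
Convexity and smoothness of the $f_i$ then give
$$\mathbb E_i\|\nabla f_i(x)-\nabla f_i(u)\|^2\le2LG(x).$$
Since $f(u)\le f^*$, it follows that $\mathbb E_i\|\nabla f_i(x)-\nabla f(u)\|^2\le4LG(x)+2\sigma^2$. Therefore
$$\mathbb E\|r_k\|^2\le8\big(L\,\mathbb EG(X_k)+LG(y)+\sigma^2\big),\qquad \mathbb E\|b\|^2\le2\lambda^2+8LG(y)+4\sigma^2.$$
The first bound and $\mathbb E\|V_k\|^2\le2\bar Q$ prove (15).

From $G(x)\ge\frac\mu2\|x-u\|^2$ we get $Q\le3W$. Next, use (3) together with $\mathbb E\tau_k^2=2h^2$, $\mathbb E\tau_k^4=24h^4$ and $\alpha^2\le1/9$:
$$\mathbb EQ(Z_k)\le\mathbb E\Big[\tfrac{3\mu}2\|X_{k-1}-u\|^2+(1+3\alpha^2)\|V_{k-1}^+\|^2+(2+9\alpha^2)h^2\|b\|^2\Big]\le9M+3h^2\mathbb E\|b\|^2.$$
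With the bound on $\mathbb E\|b\|^2$, the inequality $h^2\lambda^2\le\Theta$, and (14), this proves (16).

Finally, $f$ is $L$-smooth and $P$ is $\lambda$-Lipschitz, so
$$\mathbb EG(X_0)\le G(y)+\tfrac L2h^2\Theta d+\lambda h\sqrt{\Theta d}\le G(y)+\Theta d.$$
Also,
$$\tfrac12\mathbb E\|V_0^++\gamma(X_0-u)\|^2=\tfrac12(1+\alpha^2)\Theta d+\tfrac\mu2\|y-u\|^2\le\Theta d+G(y).$$
Adding these two bounds proves (17). ∎

### Appendix 4: Proof of Theorem 3

Put $\ell=\log(2\Delta/\varepsilon)$, $\theta=10^{-5}/\ell$ and $\lambda_0=160\Delta/(\beta\varrho)$. Draw $U$ uniformly from $[0,1]$ and let $\lambda=\lambda_0e^U$. Run the algorithm from $y_0=\bar x$, for which $G(y_0)\le\Delta$. Choose $k\ge K_0$ so that $CR_k\le\varepsilon/100$ in (6) for every possible $\lambda$. Such a $k$ exists within the stated sample bound. Write $y=\hat x_k$.

Define
$$t_j:=\frac{[g_j(y)]_+}{[g_j(y)]_++\varrho},\qquad x(t):=(1-t)y+t\bar x.$$
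Draw $N=\lceil3/\beta\rceil$ fresh constraints, and let $\hat t$ be the largest $t_j$ among them. The output is $\hat x=x(\hat t)$. This last phase stores only one additional scalar.

**The random weight.** The function $S(\lambda):=f^*+\varepsilon-\Phi^*(\lambda)$ is non-increasing and takes values in $[\varepsilon,2\Delta]$. Hence $\psi(z):=\log S(\lambda_0e^z)$ is non-increasing and varies by at most $\ell$. With $\delta=-\log(1-2\theta)\le4\theta$,
$$\mathbb E\log\Big(1+\frac{\Gamma}{S(\lambda)}\Big)=\int_0^1\big(\psi(z-\delta)-\psi(z)\big)\,dz\le\delta\ell\le4\cdot10^{-5}.$$
By Markov's inequality, $\Gamma\le S(\lambda)/1000$ with probability at least $0.95$. For such $\lambda$, (6) gives $\mathbb E[G(y)\mid\lambda]\le S(\lambda)/50$. A second use of Markov's inequality shows that
$$G(y)\le S(\lambda)/2\tag{21}$$
with probability at least $0.91$.

**Feasibility.** For $z\in(0,1)$, let $t[z]$ be the largest value such that at least $zm$ of the $t_j$ are at least $t[z]$. Then fewer than $zm$ of them exceed $t[z]$. Consequently,
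$$t[\beta]\le\hat t\le t[\beta/80]\tag{22}$$
fails with probability at most $(1-\beta)^N+N\beta/80\le0.1$.

By convexity, $g_j(x(t))\le(1-t)g_j(y)-t\varrho$. This is non-positive when $t\ge t_j$. Under (22), $\hat x$ therefore violates at most $\beta m$ constraints.

**Objective value.** Let $t^\circ=t[\beta/80]$. Moving from $y$ to $x(t^\circ)$ increases no $[g_j]_+$. It decreases $[g_j]_+$ by at least $t^\circ\varrho$ whenever $t_j\ge t^\circ$. Also, $f(x(t))\le f(y)+t\Delta$ for all $t\in[0,1]$. Since $\lambda\ge\lambda_0$,
$$\Phi^*(\lambda)\le\Phi(x(t^\circ))\le\Phi(y)+t^\circ\Delta-\lambda\frac{\beta}{80}\,t^\circ\varrho\le\Phi(y)-t^\circ\Delta.$$
Thus $t^\circ\Delta\le G(y)$. Under (21) and (22),
$$f(\hat x)\le f(y)+t^\circ\Delta\le\Phi^*(\lambda)+2G(y)\le\Phi^*(\lambda)+S(\lambda)=f^*+\varepsilon.$$
The two events hold together with probability at least $0.81$. ∎
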